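# Offset-Free Governors Under Gaussian Noise: An Exact Limit on the Settling Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** A controller state and reference governor enforces constraints by overwriting the reference and the state of a nominal controller. When that state is an integrator, rejection of constant disturbances can be lost. This paper determines when it can be kept. We consider a linear loop with integral action and a Gaussian disturbance whose unknown mean lies in a compact convex set. Every mean has some strictly admissible reference, and the command is strictly admissible for some means and infeasible for others. Constraints are imposed in probability and in the mean. We show that a causal law with bounded first moments can have zero mean offset on an open set of disturbance means, while its mean output settles at a uniform rate $\rho(t)$, if and only if $\sum_t t^{-3/2}\sqrt{\log(1/\rho(t))}<\infty$. In particular, uniform exponential settling is impossible. For square plants with a fallback reference, we also find the least offset compatible with exponential settling as the noise vanishes. It is doubly exponentially small, and we identify the constant in the inner exponent.

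## 1. Introduction

A reference governor sits in front of a stable closed loop and alters its command whenever following that command would break a constraint (Garone et al., 2017). Its appeal is that the nominal controller is kept. One of the main things this controller supplies is integral action, that is, zero steady-state error under an unknown constant disturbance (Francis and Wonham, 1976).

The *controller state and reference governor (CSRG)* of McDonough and Kolmanovsky (2015) may also overwrite the controller state. Li et al. (2020) extended it to zero-mean Gaussian disturbances and chance constraints. In both of their flight control examples the overwritten state is an integrator, so each update discards what the integrator has accumulated. A disturbance with nonzero mean can then cause an offset (see Section 5). It is natural to ask whether a better rule can enforce the constraints, keep the offset at zero and still settle quickly.

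Without noise, offset-free constrained control is provided by disturbance observers (Pannocchia and Rawlings, 2003) and projected integrators (Simpson-Porco, 2022). With noise, Paulson et al. (2019) address offset-free tracking in stochastic predictive control, and Eun and Hamby (2014) show that measurement noise can cause tracking errors in loops with anti-windup. These works study particular designs. We are not aware of an earlier characterization of what all designs can achieve.

This paper gives one for a command that must be abandoned for some disturbance means but not for others. Its contributions are the following.

1. Under Assumptions 1–3 below, we prove that zero mean offset on an open set of disturbance means is compatible with a uniform settling rate $\rho$ exactly when
$$\sum_{t\ge1}\frac{\sqrt{\log(1/\rho(t))}}{t^{3/2}}<\infty. \tag{1}$$
Thus $e^{-\lambda t}$ and even $e^{-t/\log^2t}$ are impossible, while $e^{-t/\log^{2+\eta}t}$ is attainable for every $\eta>0$. Necessity holds for every causal law with bounded first moments that meets the constraints in the mean.
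2. We attain every rate satisfying (1) with a governor that meets the chance constraints a fixed time after any change of the disturbance mean. Its offset and settling properties need only conditional means and a second-moment bound, not Gaussianity.
3. We show that exponential settling forces a nonzero offset for almost every disturbance mean. For square plants with a fallback reference and noise level $\sigma\to0$, we determine the least worst-case offset at distance $\Delta$ from infeasibility. In the sense of Proposition 4, its iterated logarithm is asymptotic to $\pi\Delta/(\sigma\sqrt{2\lambda})$, for any rate $\lambda$ slower than that of the nominal loop.
4. We show that (1) is also the exact criterion for stable square plants with hard input limits.

The closest mathematical precedents concern unbiased simulation. Nacu and Peres (2005) relate exponentially fast coin simulation to analyticity, and Jacob and Thiery (2015) give obstructions to sign-constrained unbiased estimation. Our necessity proof follows the idea that rapid approximation by analytic functions implies quasi-analyticity (Beurling, 1961). Our constructions use kernels of the type in Ingham (1934), the Poisson estimator (Beskos et al., 2006), and unbiased estimation by inverting the heat equation (Kolmogorov, 1950).

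Section 2 formulates the problem, and Section 3 describes two governors. Section 4 proves the results. Section 5 works through an example, and Section 6 closes with limitations.

## 2. Problem Statement

We use the plant and nominal controller of Li et al. (2020), with a tracked output $q$ added:
$$x_p(t+1)=Ax_p+B_uu+B_ww,\qquad y=Cx_p+D_uu+D_ww,\qquad q=C_qx_p, \tag{2}$$
$$u=K_px_p+K_ux_u+B_vv,\qquad x_u(t+1)=A_px_p+A_ux_u+D_vv. \tag{3}$$
Here $w\in\mathbb R^p$, and $q,v\in\mathbb R^{n_v}$. The initial state is fixed, and the command $r$ is constant. Let $\bar A$ be the state matrix of the nominal loop (2)–(3).

*Assumption 1:* $\bar A$ is Schur, and the loop has integral action: for constant $v$ and $w\equiv d$, its equilibrium has $q=v$.

We write $y^*(v,d)$ for the equilibrium value of $y$. It is linear in $(v,d)$.

*Assumption 2:* The $w(t)$ are independent with laws $\mathcal N(d(t),W)$, where $W\succ0$. The unknown deterministic means $d(t)$ lie in a compact convex set $\mathcal D$ with nonempty interior. The state $x_p$ is measured, and $B_w$ has full column rank.

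Hence $w(t-1)$ is known at time $t$. For $i=1,\dots,n_g$ and given $\beta_i\in(0.5,1)$, the constraints are
$$\mathbb P\{G_i^\top y(t)\le g_i\}\ge\beta_i,\qquad \mathbb E\,G_i^\top y(t)\le g_i. \tag{4}$$
For Gaussian outputs the first condition implies the second. In general, the second excludes laws that simulate tracking through rare, very large violations. Section 5 shows that it cannot be dropped.

Let $\Sigma_y^\infty$ be the stationary covariance of $y$ in the nominal loop, and let $\gamma_i=\Phi^{-1}(\beta_i)(G_i^\top\Sigma_y^\infty G_i)^{1/2}$, where $\Phi$ is the standard normal distribution function. A reference $v$ has *margin $\mu$ at $d$* if
$$G_i^\top y^*(v,d)+\gamma_i\le g_i-\mu,\qquad i=1,\dots,n_g.$$
It is *strictly admissible* if it has a positive margin. Let $\mathcal Q(d)$ be the set of values of $q$ over all equilibria of the plant (2) with $w\equiv d$ and $G_i^\top y\le g_i$ for all $i$. It is a closed polyhedron.

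*Assumption 3:* At every $d\in\mathcal D$ some reference is strictly admissible. The set $\mathcal D_r$ of $d\in\mathcal D$ at which $r$ is strictly admissible is nonempty. There is $d^\circ\in\operatorname{int}\mathcal D$ with $r\notin\mathcal Q(d^\circ)$.

The set $\mathcal D_r$ is relatively open in $\mathcal D$, so it contains a ball.

A *law* makes $u(t)$ a measurable function of $w(0),\dots,w(t-1)$ and an independent random seed. This covers every CSRG, as well as anti-windup, predictive and adaptive controllers. A *profile* is a nonincreasing function $\rho:\mathbb Z_{\ge0}\to(0,1]$ tending to zero. Write $\mathbb E_d$ for expectation when $d(t)\equiv d$. A law is *admissible with profile $\rho$ and constant $M$* if there is a map $\varphi$ such that, for every constant mean $d\in\mathcal D$:

- **(A1)** $\mathbb E_d(\|x_p(t)\|+\|u(t)\|)\le M$ for all $t$;
- **(A2)** the constraints (4) hold for all sufficiently large $t$;
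- **(A3)** $\|\mathbb E_d\,q(t)-\varphi(d)\|\le M\rho(t)$ for all $t$.

The *offset* is $\varphi(d)-r$.

Our governors satisfy more. Say that the mean has been *held for $k$ steps* at time $t\ge k$ if $d(t-k)=\dots=d(t)=d$. A law *recovers* if, for all sequences of means in $\mathcal D$, (A1) holds, (4) holds once $k$ exceeds a fixed number, and (A3) holds with $\rho(k)$ in place of $\rho(t)$.

## 3. Offset-Free Governors

We first choose the desired steady-state map $f$, and then generate a reference $v(t)$ whose mean converges to exactly $f(d)$. The nominal controller is left running.

### 3.1 Closed-loop guarantees

Admissibility of each prediction does not by itself give closed-loop chance constraints (Köhler and Zeilinger, 2022), so we establish them directly. Fix $\lambda_0>0$ such that $e^{-\lambda_0}$ exceeds the spectral radius of $\bar A$. The letter $c$ denotes constants that may change between occurrences.

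**Lemma 1:** Suppose Assumptions 1 and 2 hold. For every $\mu>0$ there is $\varepsilon>0$, which remains valid if $W$ is decreased, with the following property. Let $f$ be bounded, with $f(d)$ having margin $\mu$ at each $d\in\mathcal D$. Suppose that a causal reference satisfies
$$\mathbb E\|v(t)-\mathbb Ev(t)\|\le\varepsilon,\qquad\|\mathbb Ev(t)-f(d)\|\le\varrho(k) \tag{5}$$
whenever the mean has been held for $k\ge0$ steps, where $\varrho$ is nonincreasing and tends to zero. Then:

(i) (A1) holds, and (4) holds once $k$ exceeds a fixed number.

(ii) $\|\mathbb Eq(t)-f(d)\|\le c\,e^{-\lambda_0k}+c\sum_{j=0}^ke^{-\lambda_0j}\varrho(k-j)$.

(iii) Suppose also that some $v_0$ has margin $\mu$ throughout $\mathcal D$, and that after a reset of $x_u(0)$, holding $v_0$ satisfies (4) for all $t$ and all constant means in $\mathcal D$. Then a change of finitely many references makes (4) hold for all $t\ge0$ and all constant means, while preserving (i) and (ii) with $\varrho$ enlarged at finitely many points.

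The constants depend only on the system data, $\mu$, $\varrho$, and upper bounds on $\|f\|$ and $W$.

**Proof:** By linearity, $y(t)=y^*(f(d),d)+\zeta(t)+R(t)$. Here $\zeta(t)$ is the zero-state response to the centered noise. The term $R(t)$ is the response to the initial deviation and to the inputs $v(\cdot)-f(d)$ and $d(\cdot)-d$. These inputs have bounded first moments, by (5) with $k=0$, which gives (A1). The second input vanishes on $[t-k,t]$. Therefore
$$\mathbb E\|R(t)\|\le c\,e^{-\lambda_0k}+L\sum_{j=0}^ke^{-\lambda_0j}\big(\varepsilon+\varrho(k-j)\big),$$
where $L$ depends only on the loop. The same decomposition applied to $\mathbb Eq(t)$ gives (ii), since the equilibrium value of $q$ is $f(d)$.

The vector $\zeta(t)$ is centered Gaussian with covariance at most $\Sigma_y^\infty$. Hence
$$\mathbb P\{G_i^\top\zeta(t)>\gamma_i+\mu/2\}\le1-\beta_i-\alpha$$
for some $\alpha\in(0,1)$ that remains valid when $W$ is decreased. Choose $\varepsilon$ so that $\mathbb E|G_i^\top R(t)|\le\alpha\mu/4$ for all large $k$. A bound of $\alpha\mu/2$ already gives the first condition in (4), by Markov's inequality, and it gives the second directly. This proves (i).

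For (iii), apply the reference $v_0+a(t)(v(t)-v_0)$, where $a(t)$ rises linearly from $0$ at time $T$ to $1$ at time $2T$. Up to time $T$, (4) holds by hypothesis. After time $T$, repeat the decomposition about $v_0+a(t)(f(d)-v_0)$, which has margin $\mu$ by convexity. The ramp adds $O(1/T)$ to $\mathbb E\|R(t)\|$, so a large $T$ suffices. ∎

### 3.2 Governor algorithms

Let $\mathrm i=\sqrt{-1}$, and normalize Fourier transforms by $f(d)=\int\hat f(\xi)e^{\mathrm i\xi^\top d}\,d\xi$. Fix $S$ with $S^2\ge\max_{\mathcal D}\|d\|^2+\operatorname{trace}W$.

*Algorithm 1:* Given a smooth compactly supported $f$ and window lengths $n=n(\xi)\ge1$, set $w(t)=0$ for $t<0$ and apply
$$v(t)=\operatorname{Re}\int\hat f(\xi)Z_\xi(t)\,d\xi,\qquad Z_\xi(t)=\sum_{N\ge0}\frac{e^{-n}n^N}{N!}\prod_{j=1}^N\Big(1+\frac{\mathrm i\,\xi^\top w(t-j)}{n}\Big).$$

The following analysis uses only the conditions
$$\mathbb E[w(t)\mid\text{past}]=d(t),\qquad\mathbb E[\|w(t)\|^2\mid\text{past}]\le S^2. \tag{6}$$

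**Lemma 2:** Suppose (6) holds and $\Theta(\xi)=\|\hat f(\xi)\|e^{S^2\|\xi\|^2/n(\xi)}$ is integrable. If the mean has been held for $k$ steps, Algorithm 1 satisfies
$$\mathbb E\|v(t)-\mathbb Ev(t)\|\le\int\|\hat f(\xi)\|\big(e^{S^2\|\xi\|^2/n(\xi)}-1\big)^{1/2}d\xi, \tag{7}$$
$$\|\mathbb Ev(t)-f(d)\|\le2e^{-k/6}\int\Theta+2\int_{n(\xi)>k/2}\Theta. \tag{8}$$

**Proof:** Fix $\xi$. Denote the Poisson weights by $p_N$ and the products by $\Pi_N$, and put $a=1+S^2\|\xi\|^2/n^2$. With $d(t)=0$ for $t<0$, successive conditioning gives
$$\mathbb E\Pi_N=\prod_{j=1}^N\big(1+\mathrm i\xi^\top d(t-j)/n\big),\qquad1\le|\mathbb E\Pi_N|^2\le\mathbb E|\Pi_N|^2\le a^N.$$
By Jensen's inequality,
$$\mathbb E|Z_\xi-\mathbb EZ_\xi|\le\sum_Np_N(a^N-1)^{1/2}\le(e^{n(a-1)}-1)^{1/2},$$
which yields (7).

Next, $\sum_Np_N(1+\mathrm i\xi^\top d/n)^N=e^{\mathrm i\xi^\top d}$. This series agrees with that of $\mathbb EZ_\xi$ in all terms with $N\le k$. Thus
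$$|\mathbb EZ_\xi-e^{\mathrm i\xi^\top d}|\le2\sum_{N>k}p_Na^{N/2}.$$
The last sum is at most $e^{S^2\|\xi\|^2/n}$. It is also at most
$$2^{-k}\sum_Np_N(2\sqrt a)^N\le2^{-k}e^ne^{S^2\|\xi\|^2/n}.$$
For $n\le k/2$ we have $2^{-k}e^n\le e^{-k/6}$, and (8) follows. ∎

The second algorithm exploits the Gaussian law. Let $\bar w_n(t)$ be the average of $w(t-1),\dots,w(t-n)$, with independent $\mathcal N(0,W)$ variables substituted at negative times.

*Algorithm 2:* Take a decomposition $f=\sum_mf_m$, integers $n_m\ge1$, and functions $h_m$ with $\sum_m\|h_m\|_\infty<\infty$ such that $h_m$ convolved with $\mathcal N(0,W/n_m)$ equals $f_m$. Apply
$$v(t)=\operatorname{Re}\sum_mh_m\big(\bar w_{n_m}(t)\big).$$

The mean of the $m$th term is $f_m(\mathbb E\bar w_{n_m}(t))$. If the disturbance mean has been held for $k$ steps, it follows that
$$\|\mathbb Ev(t)-f(d)\|\le2\sum_{n_m>k}\|f_m\|_\infty. \tag{9}$$

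## 4. Theoretical Properties and Extension to Hard Input Limits

### 4.1 The settling criterion

For $j\ge0$, let $\tau_j$ be the least integer $t\ge1$ with $\rho(t)\le e^{-2^j}$, and put $\delta_j=(2^j/\tau_j)^{1/2}$. Up to constant factors and a bounded additive term, $\sqrt{\log(1/\rho(t))}$ equals $\sum_{j:\tau_j\le t}2^{j/2}$. Exchanging the order of summation shows that
$$\text{(1) holds}\iff\sum_j\delta_j<\infty. \tag{10}$$

We use the two-constants theorem (Ransford, 1995, Section 4.3). Let $F$ be holomorphic in a bounded planar domain and continuous on its closure. If $|F|\le\alpha_1$ on a Borel part of the boundary and $|F|\le\alpha_2$ on the rest, then $|F(z)|\le\alpha_1^{\theta(z)}\alpha_2^{1-\theta(z)}$, where $\theta(z)$ is the harmonic measure of that part.

The next lemma limits how sharply $t$ noisy observations can distinguish nearby disturbance means.

**Lemma 3:** Under Assumption 2, let a law satisfy (A1) and (A3). Let $e^\top W^{-1}e=1$, and let $I\ni0$ be an open interval with $d_0+se\in\mathcal D$ for $s\in I$. For a unit vector $a$, put
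$$F_t(s)=a^\top(\mathbb E_{d_0+se}\,q(t)-r),\qquad\psi(s)=a^\top(\varphi(d_0+se)-r).$$
Then $F_t$ extends holomorphically to $I+\mathrm i\mathbb R$. With $M_1=1+M+\|C_q\|M+\|r\|$,
$$|F_t(z)|\le M_1\exp\big(t(\operatorname{Im}z)^2/2\big),\qquad|F_t-\psi|\le M_1\rho(t)\ \text{ on }I. \tag{11}$$

**Proof:** Let $X_t=\sum_{j<t}e^\top W^{-1}(w(j)-d_0)$, where the sum starts at $j=0$. The Gaussian likelihood ratio gives, for real $z\in I$,
$$F_t(z)=\mathbb E_{d_0}\big[a^\top(q(t)-r)\exp(zX_t-tz^2/2)\big].$$
For complex $z$, the modulus of the exponential is the likelihood ratio at $\operatorname{Re}z$ times $\exp(t(\operatorname{Im}z)^2/2)$. So (A1) gives the first bound. On compact sets the integrand is dominated by a multiple of the sum of its moduli at two real points of $I$, which gives holomorphy. The second bound is (A3). ∎

**Proposition 1:** Under Assumption 2, let a law satisfy (A1) and (A3) with a profile for which (1) fails. If $\varphi=r$ on a nonempty open subset of $\mathcal D$, then $\varphi=r$ throughout $\operatorname{int}\mathcal D$.

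**Proof:** Take $d_0$ in the open subset and any other point $d_0+s^*e\in\operatorname{int}\mathcal D$, with $s^*>0$. Apply Lemma 3 with an arbitrary unit vector $a$. Choose $\ell>0$ such that $\psi=0$ on $[-\ell,0]$ and $[-\ell,s^*+\ell]\subset I$. Put $\ell_j=\min\{\delta_j,\ell\}$. By (10), $\sum_j\ell_j=\infty$.

For $s\in[0,s^*]$, let $H(j,s)$ be the statement that $|\psi|\le\exp(-2^j)$ on $[-\ell,s]$. We claim that, for all sufficiently large $j$,
$$H(j,s)\implies H\big(j-1,\min\{s+\ell_j/100,\,s^*\}\big). \tag{12}$$

Take $t=\tau_j$ and consider the disc of radius $\ell_j$ about $s$, slit along $[s-\ell_j,s]$. By (11) and $H(j,s)$, we have $|F_t|\le2M_1\exp(-2^j)$ on the slit. Since $t\ell_j^2\le2^j$, we also have $|F_t|\le2M_1\exp(2^{j-1})$ on the disc.

A square root maps the slit disc onto a half-disc. It shows that the harmonic measure of the slit at $s+x$ is $1-\frac4\pi\arctan\sqrt{x/\ell_j}$, which exceeds $0.87$ for $0<x\le\ell_j/100$. For these $x$, the two-constants theorem and (11) give
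$$|\psi(s+x)|\le2M_1\exp(-0.8\cdot2^j)+M_1\exp(-2^j)\le\exp(-2^{j-1}),$$
provided $j$ is large. This proves (12).

Now fix a large $j$, and choose $J$ with $\sum_{j<i\le J}\ell_i/100\ge s^*$. The statement $H(J,0)$ is true. Repeated use of (12) gives $H(j,s^*)$. Since $j$ can be arbitrarily large, $\psi(s^*)=0$. ∎

We can now prove the main result.

**Proposition 2:** Suppose Assumptions 1–3 hold, and let $\rho$ be a profile.

(i) If (1) fails, no admissible law with profile $\rho$ has zero offset on a nonempty open subset of $\mathcal D$.

(ii) If (1) holds, then for every compact $\mathcal K\subset\mathcal D_r$, Algorithm 1 can be tuned so that the governed loop is admissible with profile $\rho$, recovers, and has zero offset on $\mathcal K$. Properties (A1) and (A3), with the same $\varphi$, remain valid for every disturbance satisfying (6).

**Proof:** Under an admissible law, the means of $(x_p,u)$ are bounded and obey (2) with $w=d$. Any limit point of their time averages is therefore a plant equilibrium. It has $q=\varphi(d)$ by (A3), and it satisfies the constraints by (A2). Hence
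$$\varphi(d)\in\mathcal Q(d). \tag{13}$$
In particular $\varphi(d^\circ)\ne r$, and (i) follows from Proposition 1.

For (ii), we first choose the steady-state map. Let $\mathcal K'$ be a compact neighborhood of $\mathcal K$ in $\mathbb R^p$ on which $r$ is strictly admissible. Each point of $\mathcal D\cup\mathcal K'$ has a neighborhood on which one constant reference is strictly admissible. Use $r$ for points of $\mathcal K'$, and use neighborhoods disjoint from $\mathcal K'$ for the other points. A partition of unity gives a smooth compactly supported $f_*$ that equals $r$ on $\mathcal K'$. By convexity and compactness, it has a uniform positive margin on $\mathcal D$.

Next we smooth $f_*$. Put $R_j=(2^j\tau_j/(8S^2))^{1/2}$. For each $j\ge j_0$, take $2^{j+2}$ independent vectors uniform on the centered cube of half-side $3\sqrt p/R_j$. Let $\kappa$ be the law of the sum of all these vectors. Its support has radius at most $c\sum_{j\ge j_0}\delta_j$, which tends to zero as $j_0\to\infty$ by (10). For $\|\xi\|\ge R_j$, each vector at level $j$ has a characteristic function of modulus at most $1/3$. Thus $f=f_**\kappa$ satisfies
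$$\|\hat f(\xi)\|\le\exp(-2^{j+2})\|\hat f_*(\xi)\|,\qquad\|\xi\|\ge R_j,\quad j\ge j_0.$$
Fix $j_0$ so large that $f=r$ on $\mathcal K$ and $f$ has a margin $\mu>0$ on $\mathcal D$.

We now choose the windows. Let $\mathcal B_{j_0}=\{\|\xi\|\le R_{j_0}\}$, and let $\mathcal B_j=\{R_{j-1}<\|\xi\|\le R_j\}$ for $j>j_0$. On $\mathcal B_j$, set
$$n(\xi)=n_j=\max\{n_*,\lceil\tau_j/8\rceil\},$$
where $n_*\ge2$ is an integer. Then $S^2\|\xi\|^2/n_j\le2^j$ on $\mathcal B_j$, so
$$\Theta(\xi)\le c\exp(-2^j)\|\hat f_*(\xi)\|\quad\text{on }\mathcal B_j, \tag{14}$$
with $c$ independent of $n_*$. Since $\hat f_*$ is integrable, the right side of (7) tends to zero as $n_*\to\infty$, by dominated convergence. Fix $n_*$ so that it is below the $\varepsilon$ of Lemma 1.

If $k\ge2n_*$ and $n_j>k/2$, then $\tau_j>4k-8\ge2k$, so $\exp(-2^j)<\rho(2k)$. By (8) and (14), condition (5) holds with
$$\varrho(k)=c\big(e^{-k/6}+\rho(2k)\big).$$
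Splitting the sum in Lemma 1(ii) at $k/2$ gives
$$\|\mathbb Eq(t)-f(d)\|\le c\big(e^{-\lambda_0k/2}+e^{-k/12}+\rho(k)\big).$$
The tail of (1) starting at $k$ is at least $2\sqrt{\log(1/\rho(k))/k}$. Hence $\log(1/\rho(k))=o(k)$, and both exponentials are $O(\rho(k))$. Together with Lemma 1(i), this proves admissibility and recovery with $\varphi=f$. The proofs of (A1) and (A3) used only (6). ∎

**Remark 1:** The same proof makes $\varphi$ uniformly as close as desired to any smooth, strictly admissible map that equals $r$ near $\mathcal K$. The designer can thus prescribe how the governor retreats from $r$. Under the start-up hypothesis of Lemma 1(iii), the constraints also hold from time zero for constant means.

**Remark 2:** If $W=0$, the governor $v(t)=f_*(w(t-1))$ has zero offset on $\mathcal K$ and settles exponentially. The obstruction is therefore caused by noise, and the criterion is the same for every $W\succ0$. Proposition 1 does not use the plant equations, so it applies to nonlinear plants and to output feedback as well.

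### 4.2 Exponential settling

We next ask what is lost by insisting on $\rho(t)=e^{-\lambda t}$, where $\lambda>0$. Put $Y_0=\sqrt{\lambda/2}$.

**Lemma 4:** In Lemma 3, let $\rho(t)=e^{-\lambda t}$. Then $\psi$ is real analytic on $I$. Moreover, for every $Y<Y_0$ there are $\ell$ and $M_2$, depending only on $Y,\lambda,M_1$, with the following property. The function $\psi$ extends holomorphically, with $|\psi(z)|\le M_2$, to all $z$ such that $|\operatorname{Im}z|\le Y$ and $[\operatorname{Re}z-\ell,\operatorname{Re}z+\ell]\subset I$.

**Proof:** Consider a rectangle of height $2Y_0=\sqrt{2\lambda}$ whose base is a closed subinterval of $I$. By (11), $|F_{t+1}-F_t|$ is at most $2M_1e^{-\lambda t}$ on the base and at most $2M_1e^{\lambda(t+1)}$ on the other sides. If $\theta$ is the harmonic measure of the base, then
$$|F_{t+1}(z)-F_t(z)|\le c\,e^{\lambda t(1-2\theta(z))}.$$
The same holds in the reflected rectangle. So $F_t$ converges geometrically wherever $\theta$ stays above a constant greater than $1/2$. This includes a complex neighborhood of each interior point of the base, which proves analyticity.

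As the base grows, $\theta$ converges uniformly on the central vertical segment to $1-|\operatorname{Im}z|/(2Y_0)$. This exceeds $1/2$ uniformly for $|\operatorname{Im}z|\le Y$. Summing the geometric series gives $M_2$. ∎

**Proposition 3:** Under Assumptions 1–3, every admissible law with an exponential profile has nonzero offset for Lebesgue-almost every $d\in\mathcal D$.

**Proof:** By (13), $\varphi(d^\circ)\ne r$. Apply Lemma 4 on each line through $d^\circ$, with $a$ parallel to $\varphi(d^\circ)-r$. Then $\psi$ is analytic and not identically zero, so it has countably many zeros. Integration in polar coordinates about $d^\circ$ gives the claim. ∎

To quantify the offset, let $W=\sigma^2I$. A covariance of any other fixed shape reduces to this by a change of coordinates in $w$. Define
$$\Gamma=\{d\in\mathbb R^p:G_i^\top y^*(r,d)\le g_i\text{ for all }i\}.$$

*Assumption 4:* The matrix $\begin{bmatrix}A-I&B_u\\C_q&0\end{bmatrix}$ is square and nonsingular, and $\Gamma\ne\mathbb R^p$. The set $\mathcal K$ is compact and convex with nonempty interior, and the inequalities defining $\Gamma$ are strict on it. With $\Delta=\operatorname{dist}(\mathcal K,\mathbb R^p\setminus\Gamma)$, the closed $\Delta$-neighborhood of $\mathcal K$ lies in $\operatorname{int}\mathcal D$. A fallback reference $v_0$ satisfies $G_i^\top y^*(v_0,d)<g_i$ for all $i$ and all $d\in\mathcal D$.

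**Proposition 4:** Suppose Assumptions 1, 2 and 4 hold with $W=\sigma^2I$, and $e^{-\lambda}$ exceeds the spectral radius of $\bar A$. Fix $\eta\in(0,1)$, and put
$$\Lambda=\frac{\pi\Delta}{\sigma\sqrt{2\lambda}},\qquad b=\sup_{d\in\mathcal K}\|\varphi(d)-r\|.$$

(i) For every $M$ and all sufficiently small $\sigma$, every admissible law with profile $e^{-\lambda t}$ and constant $M$ has $b\ge\exp(-e^{(1+\eta)\Lambda})$.

(ii) There is $M$ such that, for all sufficiently small $\sigma$, Algorithm 2 gives a recovering admissible law with profile $e^{-\lambda t}$, constant $M$, and $b\le\exp(-e^{(1-\eta)\Lambda})$.

**Proof:** All constants in this proof are independent of $\sigma$.

For (i), choose $d_0\in\operatorname{int}\mathcal K$, $d^*\in\operatorname{int}\mathcal D\setminus\Gamma$, and $0<Y_1<Y_2<Y_0$. Put $\nu=\pi/(2Y_1)$ and $s^*=\|d^*-d_0\|/\sigma$. Since $\|d^*-d_0\|$ can be arbitrarily close to $\Delta$, we can arrange that $\nu s^*\le(1+\eta/2)\Lambda$.

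A plant equilibrium is determined by $(q,d)$, so $r\notin\mathcal Q(d^*)$. By (13), $\|\varphi(d^*)-r\|\ge c_0$ for a constant $c_0>0$ that does not depend on the law. Apply Lemma 3 on the line from $d_0$ to $d^*$, choosing $a$ so that $\psi(s^*)\ge c_0$. For small $\sigma$, Lemma 4 gives $|\psi|\le M_2$ on
$$[-Y_2,s^*+1]+\mathrm i[-Y_2,Y_2].$$
Also $|\psi|\le b$ on the real interval $[-Y_2,Y_2]$. Analyticity gives $b>0$, and we may assume $b<M_2$.

Apply the two-constants theorem in the upper and lower half-discs of radius $Y_2$ about zero. For a constant $\theta_0>0$, it gives
$$\log(|\psi|/M_2)\le-\theta_0\log(M_2/b)\quad\text{on }\mathrm i[-Y_1,Y_1].$$
On the rectangle $[0,s^*+1]+\mathrm i[-Y_1,Y_1]$, the harmonic function
$$U(z)=\cos(\nu\operatorname{Im}z)\,\frac{\sinh(\nu(s^*+1-\operatorname{Re}z))}{\sinh(\nu(s^*+1))}$$
is at most $1$ on the left side and vanishes on the other three. The maximum principle gives $\log(|\psi|/M_2)\le-\theta_0\log(M_2/b)\,U$ there. Evaluating at $s^*$ yields $\log(M_2/b)\le c\,e^{\nu s^*}$, which proves (i).

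For (ii), write the inequalities of $\Gamma$ that depend on $d$ as $a_i^\top d\le\alpha_i$, with $\|a_i\|=1$. Choose new constants $Y_1>Y_2>Y_0$ and $\eta'>0$ such that $\nu=\pi/(2Y_1)$ satisfies $\nu(\Delta-2\eta')/\sigma\ge(1-\eta/2)\Lambda$. Define
$$\vartheta_i(d)=\exp\Big(-e^{-\nu(a_i^\top d-\alpha_i+2\eta')/\sigma}\Big),\qquad f(d)=v_0+(r-v_0)\prod_i(1-\vartheta_i(d)).$$
On $\mathcal K$ we have $a_i^\top d\le\alpha_i-\Delta$, so
$$\|f-r\|\le n_g\|r-v_0\|\exp(-e^{(1-\eta/2)\Lambda}).$$
This is the required offset bound for small $\sigma$.

To check the margin, note that $f(d)$ is a convex combination of $r$ and $v_0$, and that $\gamma_i=O(\sigma)$. If $a_i^\top d\le\alpha_i-\eta'$ for all $i$, both references have a fixed positive margin for small $\sigma$. Otherwise, the product is at most $e^{-\nu\eta'/\sigma}$ and $f(d)$ is close to $v_0$. So $f$ has a margin $\mu>0$ on $\mathcal D$ that is independent of small $\sigma$.

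It remains to realize $f$. The function $F(x)=f(\sigma x)$ is holomorphic on $\|\operatorname{Im}x\|<Y_1$. It is bounded there independently of $\sigma$, because $|\vartheta_i|\le1$. Take a smooth compactly supported $\chi$ with $\sum_{m\in\mathbb Z^p}\chi(\xi-m)=1$, and define
$$K_{m,s}(x)=(2\pi)^{-p}\int\chi(\xi-m)\,e^{s\|\xi\|^2/2}e^{\mathrm i\xi^\top x}\,d\xi.$$
Let $\omega=Y_2m/\|m\|$, with $\omega=0$ if $m=0$. Shifting the contour gives
$$(F*K_{m,s})(x)=\int F(x-x'-\mathrm i\omega)K_{m,s}(x'+\mathrm i\omega)\,dx'.$$
Substitute $\xi=m+\xi'$ in the shifted kernel. Up to a factor of modulus one, it becomes $e^{s\|m\|^2/2-Y_2\|m\|}$ times the inverse Fourier transform of
$$(2\pi)^{-p}\chi(\xi')\exp\big((sm-\omega)^\top\xi'+s\|\xi'\|^2/2\big).$$
For $0\le s\le1$ and $s\|m\|\le2Y_0$, these functions have a common compact support and uniformly bounded derivatives of each order. Their inverse transforms are therefore bounded in $L^1$. Hence
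$$\|F*K_{m,s}\|_\infty\le c\,e^{s\|m\|^2/2-Y_2\|m\|}. \tag{15}$$
The gradient obeys the same bound with an extra factor $1+\|m\|$.

For an integer $n_*\ge1$, set
$$n_m=\max\{n_*,\lceil\|m\|/(2Y_0)\rceil\},\qquad f_m(\sigma x)=(F*K_{m,0})(x),\qquad h_m(\sigma x)=(F*K_{m,1/n_m})(x).$$
By (15), $\|f_m\|_\infty\le ce^{-Y_2\|m\|}$ and $\|h_m\|_\infty\le ce^{-(Y_2-Y_0)\|m\|}$. The series $\sum_mf_m$ converges uniformly, and its distributional limit is $f$. Convolving $K_{m,s}$ with $\mathcal N(0,sI)$ gives $K_{m,0}$. So Algorithm 2 applies.

The gradient bounds give $\mathbb E\|v-\mathbb Ev\|\le c/\sqrt{n_*}$. Fix $n_*$ to meet the $\varepsilon$ of Lemma 1. For $k\ge n_*$, the inequality $n_m>k$ implies $\|m\|>2Y_0k$. By (9),
$$\|\mathbb Ev(t)-f(d)\|\le c\sum_{\|m\|>2Y_0k}e^{-Y_2\|m\|}\le c\,e^{-2Y_0^2k}=c\,e^{-\lambda k}.$$
Enlarging $c$ covers $k<n_*$. Lemma 1, with $\lambda_0>\lambda$, completes the proof. ∎

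### 4.3 Hard input limits

The criterion also holds in the classical anti-windup setting. Suppose $A$ is Schur and $C_q(I-A)^{-1}B_u$ is square and nonsingular. Let $u_r(d)$ be the constant input that gives $q=r$ at equilibrium. It is affine in $d$. Let $\mathcal U$ be compact and convex with $0\in\operatorname{int}\mathcal U$.

**Proposition 5:** In this setting, suppose Assumption 2 holds. Suppose also that $u_r(d)\in\operatorname{int}\mathcal U$ for some $d\in\mathcal D$, and that $u_r(d^\circ)\notin\mathcal U$ for some $d^\circ\in\operatorname{int}\mathcal D$. Then a law that always has $u(t)\in\mathcal U$, satisfies (A3) with profile $\rho$, and has zero offset on a nonempty open subset of $\mathcal D$ exists if and only if (1) holds.

**Proof:** Property (A1) is automatic. If (1) fails, Proposition 1 gives $\varphi(d^\circ)=r$. A limit point of the time averages of $\mathbb E_{d^\circ}u(t)$ then lies in $\mathcal U$ and equals $u_r(d^\circ)$, a contradiction.

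Suppose (1) holds, and take a closed ball $\mathcal K\subset\mathcal D$ on which $u_r\in\operatorname{int}\mathcal U$. Let $f_*=\chi u_r$, where $\chi$ is a smooth cutoff with values in $[0,1]$, equal to $1$ near $\mathcal K$, and compactly supported where $u_r\in\operatorname{int}\mathcal U$. Form $f=f_**\kappa$, $\mathcal B_j$ and $n_j$ as in Proposition 2. The values of $f$ lie in a compact convex subset of $\operatorname{int}\mathcal U$. Since $\kappa$ is symmetric with small support and $u_r$ is affine, $f=u_r$ on $\mathcal K$.

Let $u(t)$ be the output of Algorithm 2 with
$$f_j(x)=\int_{\mathcal B_j}\hat f(\xi)e^{\mathrm i\xi^\top x}d\xi,\qquad h_j(x)=\int_{\mathcal B_j}\hat f(\xi)e^{\mathrm i\xi^\top x+\xi^\top W\xi/(2n_j)}d\xi.$$
For every noise realization,
$$\|u(t)-f(\bar w_{n_*}(t))\|\le\int_{n(\xi)=n_*}\|\hat f\|\big(e^{\xi^\top W\xi/(2n_*)}-1\big)+2\int_{n(\xi)>n_*}\Theta.$$
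By (14) and dominated convergence, the right side tends to zero as $n_*\to\infty$. So $u(t)\in\mathcal U$ for large $n_*$. By (9) and (14), $\|\mathbb E_du(t)-f(d)\|\le c\rho(2t)$. Passing this bound through the stable plant, as at the end of the proof of Proposition 2, gives (A3) with zero offset on $\mathcal K$. ∎

## 5. Application to an Input-Limited Integral Loop

Consider
$$x_p(t+1)=u+w,\qquad q=x_p,\qquad y=u=x_u,\qquad x_u(t+1)=x_u+\tfrac14(v-x_p),$$
with limits $\pm u\le1$, each at confidence level $\beta$. The matrix $\bar A$ has a double eigenvalue at $1/2$. Also $y^*(v,d)=v-d$ and $\Sigma_y^\infty=5\sigma^2/27$.

Take $r=\frac12$, $v_0=0$, $\mathcal D=[-\frac34,\frac34]$ and $\mathcal K=[-\frac14,\frac14]$. Then $\Gamma=[-\frac12,\frac32]$ and $\Delta=\frac14$. Assumptions 1–4 hold whenever $\Phi^{-1}(\beta)\sigma\sqrt{5/27}<\frac14$. We compare four designs.

*Lyapunov-based resets.* The CSRG of Li et al. (2020) minimizes a quadratic form with matrix $P$, where $\bar A^\top P\bar A-P+Q=0$. For diagonal $Q$, this gives $P_{12}=-P_{22}/5$. While the optimization is solved at $v=r$ with inactive output constraints, it resets $x_u=r+(x_p-r)/5$. This static feedback has the equilibrium offset $5d/4$.

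*Clipping an estimate.* Fix $n$ and $\mu\in(0,\frac14)$, and use $v=\min\{r,\bar w_n+1-\mu\}$. This settles exponentially. Its offset is $-\mathbb E_d(\mu-\frac12-\bar w_n)_+$, which is nonzero for every $d$. As $\sigma\to0$, its largest magnitude on $\mathcal K$ is
$$\exp\Big(-(1+o(1))\frac{n(\frac14-\mu)^2}{2\sigma^2}\Big).$$

*The governors of Section 3.* For $\lambda<\log2$ and small $\sigma$, Algorithm 2 lowers the offset on $\mathcal K$ to at most
$$\exp\big(-e^{(1-\eta)\pi/(4\sigma\sqrt{2\lambda})}\big).$$
By Proposition 4, no admissible law with a fixed constant $M$ improves the constant $\pi/4$. Algorithm 1 removes the offset on $\mathcal K$ entirely, at any rate satisfying (1).

*Rare large inputs.* Bypass the integrator. For $t\ge1$, apply $u(t)=(r-w(t-1))/(1-\beta)$ with probability $1-\beta$, and $u(t)=0$ otherwise. Both chance constraints hold, and $\mathbb E_dq(t)=r$ for all $d$ and $t\ge2$. At $d=-\frac34$, however, the mean input is $\frac54$. Thus Proposition 2(i) would be false without the mean condition in (4).

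## 6. Concluding Remarks

Under the stated assumptions, Gaussian noise makes constraint enforcement, exact rejection of constant disturbances and uniform exponential settling incompatible. Criterion (1) states exactly how much settling speed must be given up to keep a zero offset. Proposition 4 gives, for small noise, the offset that must be accepted to keep exponential settling.

The results concern the mean of the tracked output, and they require settling to be uniform over $\mathcal D$. They do not exclude exponential rates that deteriorate near particular disturbance means. The governors use an exact plant model and an unbounded record of past disturbances, and their constants have not been optimized. Whether controllers of fixed order can approach these limits remains open.

## References

Beskos, A., Papaspiliopoulos, O., Roberts, G.O., and Fearnhead, P. (2006). Exact and computationally efficient likelihood-based estimation for discretely observed diffusion processes. *J. R. Stat. Soc. B*, 68.

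Beurling, A. (1961). *On Quasianalyticity and General Distributions*. Lecture notes, Stanford University.

Eun, Y. and Hamby, E.S. (2014). Noise induced loss of tracking in systems with saturating actuators and antiwindup. *J. Dyn. Syst. Meas. Control*, 136.

Francis, B.A. and Wonham, W.M. (1976). The internal model principle of control theory. *Automatica*, 12.

Garone, E., Di Cairano, S., and Kolmanovsky, I. (2017). Reference and command governors for systems with constraints: A survey on theory and applications. *Automatica*, 75.

Ingham, A.E. (1934). A note on Fourier transforms. *J. London Math. Soc.*, 9.

Jacob, P.E. and Thiery, A.H. (2015). On nonnegative unbiased estimators. *Ann. Statist.*, 43.

Köhler, J. and Zeilinger, M.N. (2022). Recursively feasible stochastic predictive control using an interpolating initial state constraint (extended version). arXiv:2203.01073.

Kolmogorov, A.N. (1950). Unbiased estimates. *Izv. Akad. Nauk SSSR Ser. Mat.*, 14.

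Li, N., Girard, A., and Kolmanovsky, I. (2020). Chance-constrained controller state and reference governor. arXiv:2010.01710.

McDonough, K. and Kolmanovsky, I. (2015). Controller state and reference governors for discrete-time linear systems with pointwise-in-time state and control constraints. *American Control Conference*.

Nacu, Ş. and Peres, Y. (2005). Fast simulation of new coins from old. *Ann. Appl. Probab.*, 15.

Pannocchia, G. and Rawlings, J.B. (2003). Disturbance models for offset-free model-predictive control. *AIChE J.*, 49.

Paulson, J.A., Santos, T.L.M., and Mesbah, A. (2019). Mixed stochastic-deterministic tube MPC for offset-free tracking in the presence of plant-model mismatch. *J. Process Control*, 83.

Ransford, T. (1995). *Potential Theory in the Complex Plane*. Cambridge University Press.

Simpson-Porco, J.W. (2022). Low-gain stability of projected integral control for input-constrained discrete-time nonlinear systems. *IEEE Control Syst. Lett.*, 6.
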